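\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sparse Recovery and Blind Demodulation in an Arbitrary Operator Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a sum of $J$ atoms from a Gaussian dictionary of size $M$, where each atom has passed through its own unknown operator from a known subspace. Earlier guarantees for this problem require the operators to be diagonal and the subspace to be incoherent. We remove both requirements and add no other. Let $d$ be the largest number of atoms that could be demodulated if the support were known. For every operator subspace, an efficient decoder recovers the support and all of the operators exactly once $d\gtrsim J\log(eM/J)$. With noise, it reaches the prediction error of an estimator that knows the support, up to logarithmic factors, and no coherence or restricted eigenvalue enters the bound. For sufficiently diverse modulations of comparable energy, the threshold for efficient recovery is exactly $J=d$. The decoder is a greedy pursuit that rescales the subspace after each selection. A change of method is needed: on some subspaces with large $d$, block $\ell_1$ minimization fails on a single atom for every choice of inner product.
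\end{abstract}

\section{Introduction}

\subsection{Overview}

Compressive sensing assumes that the receiver knows how each atom of the dictionary appears in the data. In array processing, microscopy and multiuser communication, each active atom is first distorted by a channel of its own. Xie, Wakin and Tang \cite{xwt} modeled these channels as unknown diagonal matrices from a common $K$-dimensional subspace. For a Gaussian dictionary, they proved that $\ell_{2,1}$ norm minimization recovers $J$ of $M$ atoms, along with their channels, from
\begin{equation}
N\gtrsim \mu_{\max}^2KJ\log^2(N)\log(MN)
\label{old}
\end{equation}
measurements, where $\mu_{\max}^2\in[1,N]$ is the coherence of the subspace. They left open what happens when the matrices are not diagonal.

Condition \eqref{old} raises a second question. It is vacuous for many simple subspaces, and it is not clear whether those subspaces are hard or only badly matched to the decoder. The two questions have a common form: \emph{for which subspaces of operators is efficient blind demodulation possible, and at what sparsity?}

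We show that, up to a logarithmic factor, the only obstruction is the one that remains when the support is known.

\subsection{Setup and Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. We set $\sigma_{\min}(R)=\min_{\|v\|=1}\|Rv\|$. A matrix $X=[x_1\ \cdots\ x_M]$ is $J$-sparse if at most $J$ of its columns are nonzero. Given blocks $\Phi_j$, the matrix $\Phi_U$ is the horizontal concatenation of those with $j\in U$. The symbols $C$, $O(\cdot)$ and $\gtrsim$ involve absolute constants unless stated otherwise, and $\delta\in(0,1/2)$ is a failure probability. Running times count arithmetic operations.

\subsection{Problem Formulation}

Let $\cD\subset\C^{N\times L}$ be any subspace, with a known basis $B_1,\dots,B_K$, and put $D(x)=\sum_kx(k)B_k$. We observe
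\begin{equation}
y=\sum_{j=1}^MD(x_j)a_j+n=:\cL(X_0)+n.
\label{model}
\end{equation}
The signal $X_0=[x_1\ \cdots\ x_M]\in\C^{K\times M}$ is fixed and $J$-sparse with support $T$, where $1\le J\le M$. The dictionary $A=[a_1\ \cdots\ a_M]\in\R^{L\times M}$ is known and has independent standard normal entries. The Gaussian model of \cite{xwt} is the case $L=N$ and $D(x)=\diag(Bx)$.

Define $\Phi(a)=[B_1a\ \cdots\ B_Ka]=\sum_{l=1}^La(l)E_l$, where $E_l=\Phi(e_l)\in\C^{N\times K}$. With $\Phi_j=\Phi(a_j)$ we have $\cL(X_0)=\sum_j\Phi_jx_j$. The blocks $\Phi_j$ are thus independent copies of a centered Gaussian matrix with \emph{arbitrary} covariance. We will use the maps
\begin{equation*}
\cS(Q)=\sum_lE_lQE_l^H=\E\,\Phi_jQ\Phi_j^H,\qquad
\cS^*(G)=\sum_lE_l^HGE_l=\E\,\Phi_j^HG\Phi_j.
\end{equation*}

The \emph{capacity} $d=d(\cD)$ is the largest $k$ for which $[\Phi(u_1)\ \cdots\ \Phi(u_k)]$ is injective for some $u_1,\dots,u_k\in\C^L$. It does not depend on the basis, and $d\le N/K$.

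\begin{Proposition}\label{cap}
Almost surely, $\Phi_U$ is injective whenever $|U|\le d$. If $|T|>d$ and the nonzero columns of $X_0$ are drawn from a nondegenerate Gaussian law, then every decoder, even one that knows $T$, recovers $X_0$ with probability zero.
\end{Proposition}
\begin{proof}
If $|U|\le d$, some maximal minor of $\Phi_U$ is a nonzero polynomial in the atoms, and its real zero set has measure zero. If $|T|>d$, then $\Phi_T$ has a nontrivial kernel. Given $A$ and $y$, the signal remains a nondegenerate Gaussian vector along this kernel.
\end{proof}

Our decoder has two parts. When running it, we multiply the basis by a scalar so that $\sum_k\|B_k\|_F^2=1$. This gives $\cS(I)\preceq I$ and $\cS^*(I)\preceq I$.

\emph{Balancing.} Given an orthogonal projector $P$ on $\C^N$, a level $\tau\ge1$ and $\varepsilon\ge0$, start from $Q_0=0$ and iterate
\begin{equation}
G_i=P\big(I+2\tau P\cS(Q_i)P\big)^{-1}P,\qquad
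Q_{i+1}=\big(\varepsilon I+\cS^*(G_i)\big)^{-1}.
\label{iter}
\end{equation}
Stop at the first $i\ge1$ with $Q_{i+1}\preceq2Q_i$, and return $(G,Q)=(G_i,Q_{i+1})$.

\emph{Balanced pursuit.} The parameters are $\varepsilon$, a tolerance $\eta_*\ge0$, and the level
\begin{equation}
\tau_*=\big\lceil400\big(3J\log(eM/J)+\log(10/\delta)\big)\big\rceil.
\label{tau}
\end{equation}
A run starts from $S=\emptyset$ and repeats the following steps.
\begin{enumerate}
\item Let $P$ project onto the orthogonal complement of the range of $\Phi_S$. Compute $(G,Q)$ from \eqref{iter} at level $\tau_*$.
\item Give each $j\notin S$ the score $s_j=\|Q^{1/2}\Phi_j^HGy\|^2$. Let $\Lambda$ index the $J$ largest scores (all of them, if fewer remain), and let $b=(\sum_{j\in\Lambda}s_j)^{1/2}$.
\item If $b\le10\eta_*$, return $S$. Otherwise, if $|S|=2J$, abandon the run.
\item Draw $j\in\Lambda$ with probability $s_j/b^2$ and add it to $S$.
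\end{enumerate}
The decoder makes up to $\lceil\log(4/\delta)\rceil$ independent runs and keeps the first set returned.

\subsection{Examples of The Signal Model}

\subsubsection{Diagonal modulation}
Let $D(x)=\diag(Bx)$ with $B^HB=I_K$. Then $d$ is the largest number of disjoint bases of $\C^K$ among the rows of $B$. Indeed, the indicator vectors of disjoint bases can serve as $u_1,\dots,u_k$. Conversely, the Laplace expansion of a nonzero maximal minor along its column blocks produces disjoint bases.

By Edmonds' theorem \cite{edmonds}, there are $k$ disjoint bases exactly when $N-|F|\ge k(K-\rank F)$ for every set $F$ of rows. Projecting all rows onto the orthogonal complement of the span of $F$ shows that $K-\rank F\le(N-|F|)\mu_{\max}^2K/N$, where $\mu_{\max}=\sqrt N\max_{i,k}|B_{ik}|$. Hence
\begin{equation}
d\ge\lfloor N/(\mu_{\max}^2K)\rfloor.
\label{dmu}
\end{equation}
This bound can be very loose. If every $K$ rows are independent, then $d=\lfloor N/K\rfloor$ regardless of the coherence. That is the case for the span of $K$ damped exponentials $(z_k^i)_{i=0}^{N-1}$ with distinct $z_k\in(0,1]$. If one $z_k$ is at most $1/2$, then $\mu_{\max}^2K\ge3N/4$, so \eqref{old} is vacuous however large $N$ is.

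\subsubsection{Delay--Doppler channels}
Let $\cD$ be spanned by the time--frequency shifts on $\C^N$ indexed by any set $\Omega\subset\mathbb{Z}_N^2$ of size $K\le N$. This describes users with random signatures transmitting over doubly dispersive channels. Here $d=\lfloor N/K\rfloor$. To see this, take a vector $u$ any $N$ of whose time--frequency shifts are independent \cite{malikiosis}. Choose $\lfloor N/K\rfloor$ disjoint translates of $\Omega$ greedily, which is possible because each excludes at most $K^2$ of the $N^2$ translations. Let the $u_i$ be the corresponding shifts of $u$.

\subsubsection{A subspace that defeats block $\ell_1$ minimization}
The convex program of \cite{xwt} does not extend to all subspaces, even if its norm is tuned to $\cD$.

\begin{Proposition}\label{fail}
For every $K\ge3$ there is a $K$-dimensional subspace with $d=\lfloor(K-1)/2\rfloor$ and the following property. For every $M>K$ and every $H\succ0$, there is a $1$-sparse $X_0$ that, with probability at least $0.9$, does not minimize $\sum_j\|H^{1/2}x_j\|$ subject to $\cL(X)=\cL(X_0)$.
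\end{Proposition}
\begin{proof}
Let $N=\binom K2$ and write an atom as $(p,\Gamma)\in\R^K\times\R^{N\times K}$. For $\vartheta>0$, set $D(x)(p,\Gamma)=x\wedge p+\vartheta\Gamma x$. Taking $p=0$ shows that $d=\lfloor N/K\rfloor$.

Almost surely $p_2,\dots,p_{K+1}$ form a basis, so $[\Phi_2\ \cdots\ \Phi_{K+1}]$ is onto when $\vartheta=0$. Also $\Phi_1p_1=\vartheta\Gamma_1p_1$. By continuity we can therefore fix $\vartheta>0$ so that, with probability at least $0.95$, we have $\Phi_1p_1=\sum_{j=2}^{K+1}\Phi_jv_j$ with $\sum_j\|v_j\|\le1/40$.

Scale $H$ so that $\|H\|=1$, and let the only nonzero column of $X_0$ be a unit vector $x_1$ with $Hx_1=x_1$. For $\theta\in\C$, the columns $x_1-\theta p_1,\theta v_2,\dots,\theta v_{K+1}$ form a feasible point. Its objective is at most $1-\re(\theta x_1^Hp_1)+|\theta|/40+o(|\theta|)$. This is less than $1$ for a suitable small $\theta$ unless $|x_1^Hp_1|\le1/40$, an event of probability at most $0.05$.
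\end{proof}

\subsection{Main Contributions}

We prove three results, each of which applies to arbitrary subspaces. First, balanced pursuit recovers any fixed signal exactly at a sparsity within $O(\log(eM/J))$ of the capacity. Second, with noise it comes within logarithmic factors of the error attainable with known support. This holds however ill-conditioned the subspace is, and even if $d=0$. Third, when the modulations are diverse, the support can be found beyond the capacity, so that the threshold for full recovery is $d$ itself. As a by-product, we remove the coherence parameter from the random Fourier guarantee of \cite{xwt}.

\subsection{Related Work}

Lifting was applied to blind deconvolution in \cite{arr} and to sparse self-calibration in \cite{ling}. The $\ell_{2,1}$ norm is analyzed for related models in \cite{flinth}, for distinct modulations in \cite{xwt}, and for noisy support recovery in \cite{xwt2}. These works treat operators that are diagonal in a known basis, under incoherence conditions on the subspace. General results on block-sparse recovery assume small block coherence \cite{ekb,bdc} or a restricted eigenvalue condition \cite{lounici}. Neither needs to hold in \eqref{model}.

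For worst-case designs there is complexity-theoretic evidence that efficient sparse estimators must pay for a small restricted eigenvalue \cite{zwj}. Rescaling and preconditioning help in scalar sparse regression with latent variables \cite{kkmr} or random supports \cite{cms}. In our model with $K=1$, one whitening step gives an i.i.d.\ design. For $K>1$ there is in general no such reduction.

We borrow several ideas. The recursion \eqref{iter} is a regularized form of operator scaling \cite{gurvits,ggow}, and is close to the fixed-point iteration of \cite{hrs}. For diagonal operators it is a version of Forster's transform \cite{forster}, which was used for robust subspace recovery in \cite{hm}. The condition number of an operator scaling is bounded in \cite{klr} under a spectral gap assumption; our bound uses spare capacity instead. The use of independence between the residual and the inactive atoms goes back to \cite{tg}, and randomized greedy selection appears in \cite{ey}. Support recovery with fewer measurements than degrees of freedom is known for multiple measurement vectors \cite{fengler,ramesh}, where the operator is block diagonal. Theorem~\ref{t3} finds the same effect in general subspaces.

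The main new steps are to balance the \emph{quotient} subspace after every selection, and to show that whatever balancing suppresses can be absorbed by a few additional random atoms (Lemma~\ref{cover}).

\vspace{2mm}
Section~\ref{main} states the results. Sections~\ref{p1}, \ref{p2} and \ref{p3} prove them, and Section~\ref{concl} concludes.

\section{Main Results}\label{main}

Let $\gamma_k=\min_{1\le|U|\le k}\sigma_{\min}(\Phi_U)$. We begin with exact recovery.

\begin{Theorem}\label{t1}
(Noiseless case) Let $\cD$ be any operator subspace, let $X_0$ be any $J$-sparse matrix, and let $n=0$. If
\begin{equation}
d(\cD)\ge C\big(J\log(eM/J)+\log(1/\delta)\big),
\label{cond}
\end{equation}
then $X_0$ is recovered exactly with probability at least $1-\delta$. For $M>d$ the decoder is balanced pursuit with $\varepsilon=\eta_*=0$, followed by least squares on $S$. For $M\le d$ it is least squares on all atoms. The running time is polynomial in the dimensions, $\log(1/\delta)$ and $\log(2+\|A\|/\gamma_d)$.
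\end{Theorem}

By Proposition~\ref{cap}, the condition $d\ge J$ is necessary. So \eqref{cond} is optimal up to the logarithm for each individual subspace. When $\cD$ is spanned by the identity, it is the usual sample complexity of basis pursuit. For diagonal subspaces, \eqref{dmu} shows that it improves on \eqref{old}. For the damped exponentials and the delay--Doppler channels above, it reads $N\gtrsim KJ\log(eM/J)$ at any fixed $\delta$.

The last logarithm in the running time is mild. For a rational basis it is polynomial in the dimensions and the bit length with high probability, by the Carbery--Wright inequality \cite{cw} applied to $\det(\Phi_U^H\Phi_U)$.

For noisy data, set
\begin{equation*}
\ell=\log\big(4(N+KJ)/\delta\big),\qquad m=\lceil24\tau_*\ell\rceil.
\end{equation*}
After balanced pursuit returns $S$, the decoder draws $m$ fresh standard Gaussian \emph{auxiliary atoms} and appends them to the dictionary. It then fits $y$ by least squares on $S$ together with these atoms. Call the fit $\hat X$. In the next theorem, $\cL$ and $\gamma_k$ refer to the extended dictionary, and $X_0$ is padded with zero columns.

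\begin{Theorem}\label{t2}
(Noisy case) Let $\cD$ be any operator subspace, and let $X_0$ be $J$-sparse with $\|X_0\|_F\le\rho$. Run the decoder with $\varepsilon=\eta_*^2/\rho^2$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item If $\|n\|\le\eta$, where $\eta>0$ and $n$ may depend on $A$, then with $\eta_*=3\sqrt\ell\,\eta$,
\begin{equation}
\|\cL(\hat X-X_0)\|\le C\sqrt\ell\,\eta.
\label{adv}
\end{equation}
\item If $n\sim\mathcal{CN}(0,\nu^2I)$ is independent of $A$ and $\nu>0$, then with $\eta_*=3\nu\sqrt{\ell(2KJ+\tau_*)}$,
\begin{equation}
\|\cL(\hat X-X_0)\|^2\le C\nu^2K\big(J\log(eM/J)+\log(1/\delta)\big)\ell.
\label{white}
\end{equation}
\end{itemize}
In both cases $\gamma_{3J+m}\|\hat X-X_0\|_F\le\|\cL(\hat X-X_0)\|$. The running time is polynomial in the dimensions, $\log(1/\delta)$ and $\log(2+\rho/\eta_*)$.
\end{Theorem}

The theorem makes no assumption on $\cD$ or on the number of measurements. When $|T|=J\le d$ and $T$ is known, the minimax squared prediction error in white noise is $\nu^2KJ$. So \eqref{white} loses only two logarithms. Under bounded noise, the error in the coefficients is at most $C\sqrt\ell\,\eta/\gamma_{3J+m}$. Up to the factor $\sqrt\ell$ and the logarithmic increase in the order of $\gamma$, this is the standard guarantee for exhaustive search.

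Our last theorem goes past the logarithm in \eqref{cond}. Say that the model is \emph{balanced at level $\tau$} if
\begin{equation}
\cS^*(I)=I,\qquad\cS(I)\preceq I/\tau.
\label{bal}
\end{equation}
Lemma~\ref{scale} shows that every subspace with $d\ge8$ becomes balanced at level $d/8$ after the invertible substitutions $y\mapsto G^{1/2}y$ and $x_j\mapsto Q^{-1/2}x_j$. With orthonormal bases, delay--Doppler subspaces and the DFT subspace simulated in \cite{xwt} are already balanced at level $N/K$.

\begin{Theorem}\label{t3}
(Diverse modulations) There is an absolute constant $C_0$ with the following property. Assume \eqref{bal}, and let $n$ be a centered Gaussian vector, possibly zero, that is independent of $A$. Put $\Sigma=\E\,yy^H$ and $t=\log(9M/\delta)$. Suppose that $\xi>0$ and $\beta\ge1$ satisfy
\begin{equation}
\min_{j\in T}\|x_j\|^2\ge\xi,\qquad
\tr\Sigma\le\beta\tau\xi,\qquad
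\|\Sigma\|\le\lambda:=\frac{\xi}{C_0\beta t},\qquad
\tau\ge C_0^2\beta^3t.
\label{div}
\end{equation}
Let $Y=[E_1^Hy\ \cdots\ E_L^Hy]$ and $\Pi=Y^H(\lambda I+YY^H)^{-1}Y$. Then, with probability at least $1-\delta$,
\begin{equation*}
T=\big\{j:\ a_j^T\Pi a_j-\tr\Pi>\xi/(8\lambda)\big\}.
\end{equation*}
\end{Theorem}

For example, let $\tau=N/K$, let the active atoms have equal energy $\xi$, and suppose that $\|\Sigma\|=O(J\xi/N)$. This allows white noise at a constant signal-to-noise ratio. Then \eqref{div} holds for
\begin{equation*}
N\gtrsim(J+K)t+J\sqrt{Kt}+KJ^{3/4}t^{1/4},
\end{equation*}
which is $o(KJ)$ when $J,K\gg t$. In this regime, locating the atoms takes far fewer measurements than demodulating them. This gives an exact threshold.

\begin{Corollary}\label{c1}
Let $\cD$ be any subspace with $\min(K,d)\ge C\log(M/\delta)$, in coordinates balanced at level $d/8$. Let $n=0$, and let $X_0$ have $J$ nonzero columns drawn independently from $\mathcal{CN}(0,I_K)$. If $J\le d$, the test of Theorem~\ref{t3} followed by least squares recovers $X_0$ with probability at least $1-\delta$. If $J>d$, every decoder fails almost surely.
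\end{Corollary}

For diagonal subspaces, balancing once also improves the convex program.

\begin{Corollary}\label{c2}
Let $\cD$ be diagonal, let $n=0$, and let $A$ consist of $N<M$ independent uniformly chosen rows of the $M\times M$ DFT matrix. Suppose that $d\ge C_\alpha J\log^3M$, where $C_\alpha$ depends only on $\alpha>1$. Let $Q$ be the output of \eqref{iter} with $P=I$, $\varepsilon=0$ and $\tau=d/8$. Then minimizing $\sum_j\|Q^{-1/2}x_j\|$ subject to $\cL(X)=y$ recovers $X_0$ with probability $1-O(N^{1-\alpha})$.
\end{Corollary}

\section{Proof of Theorem \ref{t1}}\label{p1}

We first analyze the balancing step. We then give deterministic conditions under which the pursuit succeeds, and verify them for the Gaussian dictionary. The lemmas allow noise, so that they also serve in Section~\ref{p2}.

\subsection{Balancing The Subspace}

\begin{Lemma}\label{scale}
Suppose that one of the following holds.
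\begin{itemize}
\item $\varepsilon>0$. In this case put $q=1/\varepsilon$.
\item $\varepsilon=0$, and there are $\kappa\ge1$ and a nonzero matrix $A'=[u_1\ \cdots\ u_k]$ with $k\ge8\tau$ such that
\begin{equation*}
\sigma_{\min}\big(P[\Phi(u_1)\ \cdots\ \Phi(u_k)]\big)\ge\|A'\|/\kappa.
\end{equation*}
In this case put $q=(2\kappa^2)^{1+\log_2K}$.
\end{itemize}
Then \eqref{iter} stops with $i\le1+K\log_2((1+\varepsilon)q)$. The output has $Q\succ0$ and $0\preceq G\preceq P$, and $G$ has the same range as $P$. The matrices $F_l=G^{1/2}E_lQ^{1/2}$ satisfy
\begin{equation}
\sum_lF_l^HF_l=I-\varepsilon Q,\qquad
\frac{P-G}{2\tau}\preceq\sum_lF_lF_l^H\preceq\frac{P-G}{\tau}\preceq\frac I\tau.
\label{F}
\end{equation}
\end{Lemma}

\begin{proof}
Each $G_i$ is positive definite on the range of $P$, and $G_i\preceq P$. In the second case no $x\ne0$ has $PE_lx=0$ for all $l$, so $\cS^*(G_i)\succ0$. The iteration is therefore well defined in both cases.

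The map $Q_i\mapsto Q_{i+1}$ preserves the semidefinite order, and $Q_0\preceq Q_1$. Hence the sequence increases, with $Q_1\succeq I/(1+\varepsilon)$. Each $i\ge1$ that fails the stopping test has $\det Q_{i+1}>2\det Q_i$. The bound on $i$ thus follows once we show that $Q_i\preceq qI$ for all $i$. This is immediate when $\varepsilon>0$.

Let $\varepsilon=0$ and fix $i\ge1$. For $\theta\ge1$, let $Q_>$ be the part of the spectral decomposition of $Q_i$ with eigenvalues above $\theta$, and let $r(\theta)$ be its rank. Put $Z=2\tau P\cS(Q_>)P$. Since $\cS^*(G_i)=Q_{i+1}^{-1}\preceq Q_i^{-1}$,
\begin{equation*}
\tr(G_iZ)=2\tau\tr\big(\cS^*(G_i)Q_>\big)\le2\tau r(\theta).
\end{equation*}
From $\cS(I)\preceq I$ we get $I+2\tau P\cS(Q_i)P\preceq4\tau\theta I+Z$, and so
\begin{equation*}
\tr(G_iZ)\ge\tr\big((4\tau\theta I+Z)^{-1}Z\big).
\end{equation*}
Therefore at most $4\tau r(\theta)$ eigenvalues of $Z$ are $4\tau\theta$ or larger.

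Now let $V=P[\Phi(u_1)\ \cdots\ \Phi(u_k)]/\|A'\|$. The inequality $A'A'^H\preceq\|A'\|^2I$ gives $Z\succeq2\tau V(I_k\otimes Q_>)V^H$. Since $V^HV\succeq\kappa^{-2}I$, at least $k\,r(2\kappa^2\theta)$ eigenvalues of $Z$ are $4\tau\theta$ or larger. Comparing the two counts and using $k\ge8\tau$, we obtain
\begin{equation*}
r(2\kappa^2\theta)\le r(\theta)/2.
\end{equation*}
Starting from $r(1)\le K$, this gives $r(q)=0$, as required.

The identity in \eqref{F} restates $Q^{-1}=\varepsilon I+\cS^*(G)$. The definition of $G_i$ gives $2\tau G^{1/2}\cS(Q_i)G^{1/2}=P-G$. The inequalities in \eqref{F} now follow from $Q_i\preceq Q\preceq2Q_i$.
\end{proof}

With $P=I$, $\varepsilon=0$ and $k=d$, the lemma gives \eqref{bal} at level $d/8$.

\subsection{Sufficient Conditions for a Successful Pursuit}

Fix a set $S$ with $|S|\le2J$, and let $(G,Q)$ be the pair that the decoder would compute from it. Define
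\begin{equation*}
\Psi_j=G^{1/2}\Phi_jQ^{1/2},\qquad z_j=Q^{-1/2}x_j,\qquad\zeta^2=\sum_{j\in T\setminus S}\|z_j\|^2.
\end{equation*}
Since $G\Phi_S=0$, the part of the signal that remains visible is
\begin{equation*}
w=G^{1/2}\cL(X_0)=\sum_{j\in T\setminus S}\Psi_jz_j,
\end{equation*}
and the scores are $s_j=\|\Psi_j^H(w+G^{1/2}n)\|^2$. Consider the following conditions, in which $U$ ranges over sets of at most $J$ indices outside $S$:
\begin{align}
\|w\|^2&\ge0.9\zeta^2-\eta_*^2,\label{C1}\\
\|\Psi_U^Hw\|&\le\|w\|/8\quad\text{for all $U$ disjoint from $T$},\label{C2}\\
\|\Psi_U^HG^{1/2}n\|&\le\eta_*\quad\text{for all $U$}.\label{C3}
\end{align}

\begin{Proposition}\label{pursuit}
Suppose that \eqref{C1}--\eqref{C3} hold for every $S$ with $|S|\le2J$. Then, with probability at least $1-\delta/4$ over its own draws, balanced pursuit returns a set $S$ for which $\|w\|\le17\eta_*$.
\end{Proposition}

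\begin{proof}
The scores on $T\setminus S$ sum to at most $b^2$. By \eqref{C3}, $\|\Psi_{T\setminus S}^Hw\|\le b+\eta_*$. Hence
\begin{equation*}
\|w\|^2=\sum_{j\in T\setminus S}z_j^H\Psi_j^Hw\le\zeta(b+\eta_*).
\end{equation*}
If $\|w\|>\eta_*$, then \eqref{C1} gives $\zeta\le1.5\|w\|$. So in every case
\begin{equation*}
\|w\|\le1.5(b+\eta_*).
\end{equation*}
This proves the claimed bound for any set that is returned.

Suppose instead that $b>10\eta_*$. Applying \eqref{C2} and \eqref{C3} to $U=\Lambda\setminus T$ gives
\begin{equation*}
\Big(\sum_{j\in\Lambda\setminus T}s_j\Big)^{1/2}\le\frac{\|w\|}8+\eta_*\le\frac{3b+19\eta_*}{16}\le0.31b.
\end{equation*}
Thus $T\not\subset S$, and a draw lands outside $T$ with probability at most $1/10$.

An abandoned run therefore has fewer than $J$ draws in $T$, and so more than $J$ draws outside $T$. The expected number of draws outside $T$ is at most $J/5$. By Markov's inequality, a run is abandoned with probability at most $1/5$. All runs are abandoned with probability at most $\delta/4$.
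\end{proof}

\subsection{Verifying The Conditions for The Gaussian Dictionary}

Let $R$ be a fixed complex matrix and $g$ a real standard Gaussian vector. By \cite[Lemma 1]{lm}, applied to the eigenvalues of $\re(R^HR)$, each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\|Rg\|^2&\ge\|R\|_F^2-2\|R\|\|R\|_F\sqrt t,\label{lo}\\
\|Rg\|^2&\le\|R\|_F^2+2\|R\|\|R\|_F\sqrt t+2\|R\|^2t\le2\|R\|_F^2+3\|R\|^2t.\label{up}
\end{align}

In this section and the next, $t=\tau_*/400$. There are at most $(eM/J)^{3J}$ pairs $(S,U)$ with $|S|\le2J$ and $|U|\le J$, and \eqref{tau} gives
\begin{equation}
(eM/J)^{3J}e^{-t}\le\delta/10.
\label{union}
\end{equation}

\begin{Lemma}\label{verify}
Suppose that $\varepsilon\|X_0\|_F^2\le\eta_*^2$ and that balancing almost surely stops for every $|S|\le2J$. Then \eqref{C1} and \eqref{C2} hold for all such $S$ with probability at least $1-\delta/5$.
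\end{Lemma}

\begin{proof}
Fix $S$ and condition on the atoms in $S$. This fixes $P$, $G$ and $Q$, because balancing uses neither $y$ nor any other atom. For $j\notin S$, the matrices $\Psi_j=\sum_la_j(l)F_l$ remain independent and Gaussian.

We can write $w=Rg$, where $RR^H=\sum_lF_l\big(\sum_{j\in T\setminus S}z_jz_j^H\big)F_l^H$. By \eqref{F},
\begin{equation*}
\|R\|^2\le\zeta^2/\tau_*,\qquad
\|R\|_F^2=\zeta^2-\varepsilon\sum_{j\in T\setminus S}\|x_j\|^2\in[\zeta^2-\eta_*^2,\zeta^2].
\end{equation*}
So \eqref{lo} gives \eqref{C1}.

Next condition on the atoms in $T$ as well, which fixes $w$. For $j\notin S\cup T$ we have $\Psi_j^Hw=R'a_j$, where $R'=[F_1^Hw\ \cdots\ F_L^Hw]$. By \eqref{F}, $\|R'\|^2\le\|R'\|_F^2\le\|w\|^2/\tau_*$. Applying \eqref{up} to $I_{|U|}\otimes R'$ and using $J\le t$, we get
\begin{equation*}
\|\Psi_U^Hw\|^2\le(2J+3t)\|w\|^2/\tau_*\le\|w\|^2/80.
\end{equation*}
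Two applications of \eqref{union} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1} for Random Gaussian Dictionary}

Choose $C$ so that \eqref{cond} implies $d\ge3J+8\tau_*$. By Proposition~\ref{cap}, $\gamma_d>0$ almost surely. This settles the case $M\le d$.

Let $M>d$. For $|S|\le2J$, take any set $W$ of $8\tau_*$ indices outside $S$. Then
\begin{equation*}
\sigma_{\min}(P\Phi_W)\ge\sigma_{\min}(\Phi_{S\cup W})\ge\gamma_d.
\end{equation*}
So Lemma~\ref{scale} applies with $\kappa=2+\|A\|/\gamma_d$. It shows that every balancing step stops, and it gives the running time.

Condition \eqref{C3} is trivial because $n=0$. By Lemma~\ref{verify} and Proposition~\ref{pursuit}, with probability at least $1-\delta$ the decoder returns a set $S$ with $G^{1/2}y=0$. Since $G$ and $P$ have the same range, $y$ lies in the range of $\Phi_S$. The matrix $\Phi_{S\cup T}$ is injective, so least squares on $S$ returns $X_0$.\qed

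\subsection{Proof of Corollary \ref{c2} for Random Fourier Dictionary}

For a diagonal subspace, $\cS$ takes diagonal values, so $G$ is diagonal and invertible. By \eqref{F}, the matrix $\tilde B=G^{1/2}BQ^{1/2}$ has orthonormal columns, and its rows have squared norm at most $8/d$. A Haar-distributed unitary $V$ spreads each row evenly. By a union bound over the $NK$ entries, some $V$ makes every entry of $\tilde BV$ have squared modulus at most $C\log(N)/(dK)$. Moreover,
\begin{equation*}
G^{1/2}y=\sum_j\diag(\tilde BVz_j)a_j,\qquad z_j=V^HQ^{-1/2}x_j.
\end{equation*}
Our program is therefore ordinary $\ell_{2,1}$ minimization for the basis $\tilde BV$, whose coherence satisfies $\mu_{\max}^2K/N\le C\log(N)/d$. For $K<N<M$, Theorem II.1 of \cite{xwt} guarantees exact recovery with probability $1-O(N^{1-\alpha})$ when $N\ge C'_\alpha\mu_{\max}^2KJ\log^2M$. Our hypothesis implies this condition.\qed

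\section{Proof of Theorem \ref{t2}}\label{p2}

Proposition~\ref{pursuit} controls the unexplained signal only after multiplication by $G^{1/2}$, and $G$ may have extremely small eigenvalues. The next lemma converts this into Euclidean control with no dependence on those eigenvalues. It works because balancing suppresses only directions in which a random block has substantial energy, and a few random blocks then cover those directions.

\begin{Lemma}\label{cover}
Fix $S$, its atoms, and the resulting pair $(G,Q)$. Draw $m$ fresh standard Gaussian atoms $a'_1,\dots,a'_m$. Let $P'$ project onto the orthogonal complement of the range of $[\Phi_S\ \Phi(a'_1)\ \cdots\ \Phi(a'_m)]$. Then $P'\preceq2G$ with probability at least $1-\delta/4$.
\end{Lemma}

\begin{proof}
Put $Z_i=G^{1/2}\Phi(a'_i)Q\Phi(a'_i)^HG^{1/2}\succeq0$ and $\bar Z=\E Z_i=\sum_lF_lF_l^H$. With $W_{lk}=F_lF_k^H$, Wick's formula gives
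\begin{equation*}
\E Z_i^2=\bar Z^2+\sum_{l,k}W_{lk}W_{lk}^H+\sum_{l,k}W_{lk}W_{kl}^H.
\end{equation*}
By \eqref{F}, each of the first two terms is at most $\bar Z$. The third is at most the second, since $\sum_{l,k}(W_{lk}-W_{kl})(W_{lk}-W_{kl})^H\succeq0$. Hence $\E Z_i^2\preceq3\bar Z$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we find
\begin{equation*}
\E e^{-Z_i/3}\preceq I-\bar Z/6\preceq e^{-\bar Z/6}.
\end{equation*}

For a fixed Hermitian $H$ and a random Hermitian $X$, Lieb's theorem gives $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$ \cite[Corollary 3.3]{tropp}. Applying this $m$ times, and using the operator monotonicity of the logarithm, we get
\begin{equation*}
\E\tr\exp\Big(\frac m6\bar Z-\frac13\sum_iZ_i\Big)\le N.
\end{equation*}
By Markov's inequality, outside an event of probability at most $Ne^{-\ell}\le\delta/4$,
\begin{equation}
\sum_iZ_i\succeq\frac m2\bar Z-3\ell I\succeq\frac m{4\tau_*}\Big(P-G-\frac I2\Big).
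\label{lower}
\end{equation}
The second inequality uses \eqref{F} and $m\ge24\tau_*\ell$.

Let $v$ be a unit vector in the range of $P'$. It lies in the range of $P$, so $v=G^{1/2}u$ for some $u$ with $Pu=u$. Since $\Phi(a'_i)^Hv=0$, we have $u^HZ_iu=0$ for all $i$. Then \eqref{lower} gives $\|u\|^2\le2u^HGu=2$. For every $f\in\C^N$ it follows that
\begin{equation*}
|v^Hf|=|u^HG^{1/2}f|\le\sqrt2\,\|G^{1/2}f\|.
\end{equation*}
Taking the supremum over $v$ proves the lemma.
\end{proof}

We also need a bound on $\|\Psi_U\|$. Given the atoms in $S$, the matrix $\Psi_U$ is a Gaussian series with $\E\Psi_U^H\Psi_U\preceq I$ and $\E\Psi_U\Psi_U^H\preceq(J/\tau_*)I\preceq I$. Its expected norm is therefore at most $\sqrt{2\log(N+KJ)}$ \cite[Theorem 4.1.1]{tropp2}. By \eqref{F}, the norm is a $\tau_*^{-1/2}$-Lipschitz function of the atoms in $U$. So it exceeds its mean by $1$ with probability at most $e^{-\tau_*/2}$. By \eqref{union}, with probability at least $1-\delta/10$,
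\begin{equation}
\|\Psi_U\|\le3\sqrt\ell\quad\text{for all }(S,U).
\label{opnorm}
\end{equation}

Since $\varepsilon>0$, Lemma~\ref{scale} applies to every $S$ with no hypothesis on $\cD$, and it gives the running time. Lemma~\ref{verify} applies because $\varepsilon\|X_0\|_F^2\le\eta_*^2$. The least squares fit has $\cL(\hat X)=(I-P')y$. Once \eqref{C3} is verified, Proposition~\ref{pursuit} and Lemma~\ref{cover} give
\begin{equation}
\|\cL(\hat X-X_0)\|\le\|P'\cL(X_0)\|+\|(I-P')n\|\le17\sqrt2\,\eta_*+\|(I-P')n\|.
\label{final}
\end{equation}
Lemma~\ref{cover} needs no union bound here, because the auxiliary atoms are independent of the pursuit. The bound on $\|\hat X-X_0\|_F$ holds because $\hat X-X_0$ is $(3J+m)$-sparse.

\subsection{Proof of Theorem \ref{t2} for Bounded Noise}

As $G\preceq I$, inequality \eqref{opnorm} implies \eqref{C3} for all $\|n\|\le\eta$ simultaneously. Also $\|(I-P')n\|\le\eta$. So \eqref{final} gives \eqref{adv}. The failure probability is at most $\delta/5+\delta/10+\delta/4+\delta/4<\delta$.\qed

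\subsection{Proof of Theorem \ref{t2} for White Noise}

Condition on all atoms, including the auxiliary ones, and assume \eqref{opnorm}. For fixed $(S,U)$, the matrix $\Psi_U^HG^{1/2}$ has rank at most $KJ$ and norm at most $3\sqrt\ell$. The projector $I-P'$ has rank at most $K(2J+m)$. By \eqref{up} and \eqref{union}, with probability at least $1-\delta/5$ we have, for all $(S,U)$,
\begin{equation*}
\|\Psi_U^HG^{1/2}n\|^2\le9\ell\nu^2(2KJ+3t)\le\eta_*^2,\qquad
\|(I-P')n\|^2\le\nu^2\big(2K(2J+m)+3t\big).
\end{equation*}
The first bound is \eqref{C3}. Both terms on the right of \eqref{final} are now $O(\nu\sqrt{K\tau_*\ell})$, which gives \eqref{white}. The failure probabilities sum to at most $\delta$.\qed

\section{Proof of Theorem \ref{t3}}\label{p3}

Rescale the signal and the noise so that $\lambda=1$. Then $\Sigma\preceq I$ and $\xi=C_0\beta t$. With $\omega=C_0^{-1/2}\le1/2$, the assumptions give
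\begin{equation}
\beta t=\omega^2\xi,\qquad\beta^2\xi/\tau\le\omega^2,\qquad t/\tau\le\omega^4.
\label{small}
\end{equation}
Constants in $O(\cdot)$ below do not depend on $C_0$. We use at most $9M$ events, each failing with probability at most $e^{-t}$, so all of them hold with probability at least $1-\delta$.

Write $\cB(v)=[E_1^Hv\ \cdots\ E_L^Hv]$, so that $Y=\cB(y)$. For real $a$,
\begin{equation}
\cB(v)a=\Phi(a)^Hv,\qquad\|\cB(v)\|_F^2\le\|v\|^2/\tau,\qquad\|\cB(v)^Hx\|^2=v^H\cS(xx^H)v.
\label{Bfacts}
\end{equation}

\subsection{Bounding The Statistic Off The Support}

By \eqref{up}, $\|y\|^2\le2\beta\tau\xi+3t$. Hence $\tr\Pi\le\|Y\|_F^2\le5\beta\xi$. Also $0\preceq\Pi\preceq I$. If $j\notin T$, then $a_j$ is independent of $\Pi$. Applying \eqref{lo} and \eqref{up} to $\Pi^{1/2}$ gives
\begin{equation}
|a_j^T\Pi a_j-\tr\Pi|\le2\sqrt{5\beta\xi t}+2t\le7\omega\xi.
\label{null}
\end{equation}
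This is less than $\xi/8$ when $C_0$ is large.

\subsection{Bounding The Statistic On The Support}

Fix $j\in T$ and abbreviate $a=a_j$, $x=x_j$, $\Phi=\Phi_j$ and $h=\|x\|^2\ge\xi$. Split $Y=Y_0+Y_1$ with $Y_1=\cB(\Phi x)$, so that $Y_0$ is independent of $a$. Let $\Pi_0$ be the matrix $\Pi$ formed from $Y_0$. The covariance of $y-\Phi x$ is at most $\Sigma$. The previous argument therefore gives $\tr\Pi_0\le5\beta\xi$, and it gives \eqref{null} for the pair $(a,\Pi_0)$.

Put $u=(I+Y_0Y_0^H)^{-1}Y_0a$. Then
\begin{equation}
\|u\|^2+\|Y_0^Hu\|^2=a^T\Pi_0a=O(\beta\xi),\qquad|x^Hu|^2\le5ht,\qquad\|Y^Hx\|^2\le3h.
\label{e1}
\end{equation}
The second bound is \eqref{up} for the row vector $x^H(I+Y_0Y_0^H)^{-1}Y_0$, whose norm is at most $\sqrt h$. The third follows from \eqref{up} and \eqref{Bfacts}, because $\Sigma\preceq I$ and $\cS(xx^H)$ has trace $h$ and norm at most $h/\tau$.

Next let $\Delta=\Phi^H\Phi x-x$, which has mean zero by \eqref{bal}. The Maurey--Pisier inequality \cite[Theorem 2.2]{pisier} states that
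\begin{equation*}
\|F(a)-\E F(a)\|_{L^p}\le\tfrac\pi2\|DF(a)a'\|_{L^p}
\end{equation*}
for a smooth vector-valued $F$, where $a'$ is an independent copy of $a$. For $F(a)=\Phi(a)^H\Phi(a)x$, the derivative is a sum of two terms, each distributed as $\cB(\Phi x)a'$. Taking $p=t\le\tau$, and integrating first over $a'$ and then over $a$, we get
\begin{equation*}
\|\Delta\|_{L^t}\le C\sqrt{t/\tau}\,\|\Phi x\|_{L^t}\le C\sqrt{ht/\tau}.
\end{equation*}
By Markov's inequality, $\|\Delta\|=O(\sqrt{ht/\tau})$ with probability at least $1-e^{-t}$. Consequently
\begin{equation}
Y_1a=x+\Delta,\qquad\|\Phi x\|^2=h+O(\omega h),\qquad\|Y_1\|_F^2=O(h/\tau).
\label{e2}
\end{equation}

We now use the variational formula $a^T\Pi a=\max_vf(v)$, where
\begin{equation*}
f(v)=2\re(v^HYa)-v^H(I+YY^H)v.
\end{equation*}
Expanding, and using $(I+Y_0Y_0^H)u=Y_0a$, we have
\begin{align*}
f(u)&=a^T\Pi_0a+2\re\big(u^H(x+\Delta)\big)-2\re(u^HY_0Y_1^Hu)-\|Y_1^Hu\|^2,\\
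f(u+x/4)-f(u)&=\tfrac12\|\Phi x\|^2-\tfrac12\re\big(x^H(YY_1^H+Y_1Y_0^H)u\big)-\tfrac1{16}\big(h+\|Y^Hx\|^2\big).
\end{align*}
By \eqref{e1} and \eqref{e2}, the last three terms of the first line total
\begin{equation*}
O\big(\sqrt{ht}+\sqrt{\beta\xi ht/\tau}+\beta\xi\sqrt{h/\tau}+\beta\xi h/\tau\big),
\end{equation*}
and the middle term of the second line is $O(h\sqrt{\beta\xi/\tau})$. All of these are $O(\omega h)$, by \eqref{small} and $h\ge\xi$. Therefore
\begin{equation}
a^T\Pi a\ge a^T\Pi_0a+h/4-O(\omega h).
\label{gain}
\end{equation}

It remains to compare the traces. The number $\sqrt{\tr\Pi}$ is the Euclidean norm of the singular values of $Y$ after the $1$-Lipschitz map $s\mapsto s/\sqrt{1+s^2}$. By Mirsky's inequality, $\sqrt{\tr\Pi}\le\sqrt{\tr\Pi_0}+\|Y_1\|_F$. Hence
\begin{equation*}
\tr\Pi-\tr\Pi_0\le O\big(\sqrt{\beta\xi h/\tau}+h/\tau\big)=O(\omega h).
\end{equation*}
Combining this with \eqref{gain}, and with \eqref{null} for $\Pi_0$, gives $a^T\Pi a-\tr\Pi\ge h/4-O(\omega h)$. This exceeds $\xi/8$ when $C_0$ is large.\qed

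\subsection{Proof of Corollary \ref{c1}}

The case $J>d$ is Proposition~\ref{cap}. Let $J\le d$. Since $K\ge C\log(M/\delta)$, standard Gaussian bounds show that, with probability at least $1-\delta/2$,
\begin{equation*}
K/2\le\|x_j\|^2\le2K\quad(j\in T),\qquad\|X_0\|^2=O(K+d).
\end{equation*}
Condition on such an $X_0$. Then $\Sigma=\cS(X_0X_0^H)$ has trace at most $2Kd$ and norm at most $8\|X_0\|^2/d=O(K/d+1)$. Take $\xi=K/2$ and $\beta=32$, and replace $\delta$ by $\delta/2$. The assumption on $\min(K,d)$ now implies \eqref{div}. Theorem~\ref{t3} identifies $T$, and $\Phi_T$ is injective by Proposition~\ref{cap}.\qed

\section{Conclusion}\label{concl}

With a Gaussian dictionary, sparse recovery and blind demodulation require neither diagonal operators nor an incoherent subspace. For every subspace, not knowing the support costs at most logarithmic factors, in the recoverable sparsity and in the prediction error. For diverse modulations it costs no sparsity at all. This answers the question on non-diagonal operators raised in \cite{xwt} for that dictionary.

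As in \cite{xwt}, our guarantees hold for each fixed signal, and not for all signals at once. We have not shown that the logarithm in \eqref{cond} is necessary for efficient decoding of worst-case signals, or that the factor $\ell$ in Theorem~\ref{t2} is necessary. For random Fourier dictionaries we treat only diagonal subspaces. There a single atom can determine all the others, so the conditioning in Lemma~\ref{verify} is not available, and the non-diagonal case remains open.

\end{document}
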